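# Width Induces Saddle-to-Saddle Dynamics in Smooth Networks at the Glorot Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Saddle-to-saddle theory explains why some networks acquire hidden units one at a time. Its known mechanisms rely on starting near a narrow network, and they miss activations such as tanh and GELU, which are linear near zero but not homogeneous. We prove that width supplies a mechanism for these networks. All weights have variance $\alpha^2/H$, as in Glorot initialization, with the gain $\alpha$ fixed and the width $H\to\infty$. Almost all units then form a linear bulk, from which the units with extreme initial weights escape one by one. Under explicit nondegeneracy conditions, gradient flow converges to a random jump process driven by a Poisson queue of units. The result covers fully-connected, convolutional and rank-one softmax attention units, including in residual networks. We verify the conditions in two settings. For two-layer GELU networks, at every gain and on almost every data set, exactly one neuron ends the linear plateau. For tanh networks learning a generic orthogonal teacher at large gain, we determine the whole path to zero loss. A plateau of length $\Theta(H/\log H)$ is followed by plateaus of order $H/\log^2H$, and each drop copies one teacher neuron into one student neuron.

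## 1 Introduction

Networks trained by gradient descent often fit a nearly linear function first and nonlinear structure later (Kalimeris et al., 2019; Hu et al., 2020). In some models the progress comes in steps, as the weights pass near a sequence of saddles. Zhang et al. (2026) explain these steps by the recruitment of effective units, and identify two causes. In linear networks, the data make some directions grow faster than others. In networks whose activation is at least quadratic near zero, the initialization makes some units grow faster than others.

Neither cause applies to tanh or GELU. These activations are linear near zero, so all units begin to grow together. They are not homogeneous, so the aligned units do not behave like a single unit. Zhang et al. therefore expect tanh networks to lack saddle-to-saddle dynamics in general, and they require an initialization close to an effectively narrow network. Is unit-by-unit learning then confined to special activations and special initializations? If it is not, what singles out one unit, and when?

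We show that large width is enough. First, we identify the relevant saddles, which consist of a linear bulk and finitely many nonlinear units. Second, we show that each escape direction determines a unique orbit that adds one unit. Third, we prove that gradient flow follows these orbits for as long as they are nondegenerate, and we find the joint law of the plateau durations. The bulk fits the linear part of the residual, which switches off the exponential growth shared by all units. The remaining dynamics is superlinear, and it turns small gaps between the extreme initial weights into long delays. For tanh teachers we verify every hypothesis along the full trajectory, for any number of teacher neurons.

**Related work.** Existing proofs of full saddle-to-saddle trajectories take a vanishing initialization, in models such as diagonal linear networks (Berthier, 2023; Pesme & Flammarion, 2023), ReLU networks on orthogonal data (Town et al., 2026), and diagonal tensor problems (Yarotsky et al., 2026). For tanh and GELU, Rawal & DeWeese (2026) analyze the escape from the origin, in which all teacher modes grow together. We study what happens after the linear fit. The utility function and the alternation between dormant and active units come from Kunin et al. (2025). The closed equation for the bulk appears in Ziyin et al. (2026). Appendix A gives further context.

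## 2 Network Setup

A unit with weights $\theta$ contributes a function $\psi(\theta)$, which we regard as an element of a Banach space. The training loss is

$$\mathcal L=F(\zeta),\qquad \zeta=\sum_i\psi(\theta_i),\qquad F\ge0. \tag{1}$$

We assume that $\psi$ and $F$ are smooth, and that

$$\psi(\theta)=Q(\theta\theta^\top)+\psi_q(\theta)+O(|\theta|^{q+1}), \tag{2}$$

where $Q$ is linear and $\psi_q$ is a homogeneous polynomial of degree $q\ge3$. We write $\nu=q-2$.

For a neuron $v\,\sigma(u^\top x)$ with $\sigma(0)=0$, the term $Q$ is the linearized neuron. GELU and SiLU have $\nu=1$, and tanh has $\nu=2$. The same holds for convolutional kernels. For a softmax head with rank-one key-query and output-value matrices, $Q$ is uniform attention and $\nu=2$. A two-layer network with squared loss has $F(\zeta)=\frac12\|\zeta-y\|^2$ in $L^2$ of the input distribution.

We also allow several layers of $H$ units that act on a residual stream of fixed dimension, with a finite data set. Then $\zeta$ lists the functions computed by the layers. Each weight vector lies in the weight space of one layer, and all matrices below are block diagonal. The proofs use finitely many derivatives of $F$ near a compact set, so here the Banach space can be taken to consist of $C^N$ functions on a large ball.

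The weights follow gradient flow from

$$\theta_i(0)=\alpha g_i/\sqrt H, \tag{3}$$

where the *seeds* $g_i$ are independent standard Gaussian vectors. The gain $\alpha=\sqrt2$ is the large-width form of the variance rule of Glorot & Bengio (2010). The data and $\alpha$ stay fixed as $H\to\infty$, so the norm of the initialization does not vanish.

Each unit ascends a common utility:

$$\dot\theta_i=\nabla U_\zeta(\theta_i),\qquad U_\zeta(\theta)=-DF(\zeta)\psi(\theta)=\tfrac12\theta^\top A_\zeta\theta+P_\zeta(\theta)+O(|\theta|^{q+1}). \tag{4}$$

Here $A_\zeta$ is symmetric and $P_\zeta$ is homogeneous of degree $q$.

## 3 Loss Landscape: Saddles with a Linear Bulk

Call $k$ chosen units *active* and the others *small*. The *state* of the network is $X=(S,\theta_1,\dots,\theta_k)$, where $S=\sum_{\rm small}\theta_i\theta_i^\top$. Keeping only the term $Q$ for small units gives the *reduced network*, with output $\zeta(X)=Q(S)+\sum_{j\le k}\psi(\theta_j)$ and loss $\mathcal L_k(X)=F(\zeta(X))$. Its dynamics $\dot X=V_k(X)$ is

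$$\dot S=A_{\zeta(X)}S+SA_{\zeta(X)},\qquad \dot\theta_j=\nabla U_{\zeta(X)}(\theta_j). \tag{5}$$

We have $\nabla_S\mathcal L_k=-A/2$. Thus (5) is a Riemannian gradient flow on the set where $S$ is positive definite.

**Definition 1.** A *resting point* is a local minimum of $\mathcal L_k$, with $S\succ0$, near which the minimizers form a manifold whose tangent space is the kernel of the Hessian.

At a resting point $X$ we have $A=0$, so small units are driven by $P_X:=P_{\zeta(X)}$. Moving a unit $\theta$ out of the bulk changes the loss by $-P_X(\theta)+O(|\theta|^{q+1})$. Hence $(X,0)$ is a saddle of $\mathcal L_{k+1}$ whenever $P_X$ takes a positive value.

**Proposition 1** (Linear stage). *Consider a two-layer network with squared loss, in which $\psi(v,u)$ is linear in $v$ and vanishes at $u=0$. For all data and all $\alpha>0$, the flow (5) with $k=0$ and $S(0)=\alpha^2I$ converges to a resting point. Its output is the least-squares fit in the range of $Q$.*

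For other networks and losses, we assume that this flow converges to a resting point. We call the limit $X_0$. We let $M_0$ be the propagator of $\dot w=A(t)w$ along the flow from $t=0$ to $t=\infty$. It exists and is invertible because $A$ is integrable (Lemma 8).

## 4 Invariant Manifold: Escape Orbits

An *exit* of a resting point $X$ is a nondegenerate local maximum $e$ of $P_X$ on the unit sphere with $P_X(e)>0$.

**Theorem 2** (Escape orbits). *Let $X$ be a resting point with $k$ active units, and let $e$ be an exit. Up to time translation, exactly one orbit $\Gamma$ of $V_{k+1}$ satisfies*

$$\Gamma(t)\to(X,0),\qquad \theta_{k+1}(t)/|\theta_{k+1}(t)|\to e\qquad\text{as }t\to-\infty.$$

*If $\Gamma$ tends to a resting point as $t\to+\infty$, then $A$ is integrable along $\Gamma$.*

Both results are proved in Appendix C. The saddle has no negative curvature, but in polar coordinates for the new unit, $\Gamma$ becomes a one-dimensional unstable manifold.

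When $\Gamma$ ends at a resting point, its *transfer matrix* is the propagator of $\dot w=A(t)w$ from $-\infty$ to $+\infty$. This matrix records how the transition moves the units that remain small.

## 5 Saddle-to-Saddle Dynamics

For a resting point $X_k$, write $P_k=P_{X_k}$. Let $\varphi_k^s$ be the flow of $dw/ds=\nabla P_k(w)$, and let $\tau_k(w)\in(0,\infty]$ be its blow-up time. We say that $w$ *leaves through* an exit $e$ if it blows up with direction tending to $e$. Set

$$\ell=2\log H,\qquad T_H=(H/\ell)^{\nu/2}.$$

### 5.1 First plateau: timescale separation between extreme seeds

Assume that $P_0$ takes a positive value, and define

$$\tau_*=\min_{|g|=1}\tau_0(\alpha M_0g)<\infty.$$

We call the minimizers the *fastest seeds*.

**Theorem 3** (One unit ends the linear plateau). *The following limits hold in probability.*

*(i) If $s<\tau_*$ and $b_H\to\infty$, then $\zeta(t)\to\zeta(X_0)$ and $\max_i|\theta_i(t)|\to0$, uniformly on $[b_H,sT_H]$.*

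*(ii) Suppose that $\alpha M_0g$ leaves through an exit for every fastest seed $g$. These exits are finite in number. There are a time $t_1=(\tau_*+o(1))T_H$ and a single active unit such that the state at time $t_1+t$ approaches one of the corresponding escape orbits, uniformly for bounded $t$. Up to these times, all other units are uniformly $o(1)$.*

The proof is in Appendices D and E. The largest seeds have norm about $\sqrt\ell$, and they blow up before a typical unit feels its nonlinearity. The gaps between their blow-up times are of order $T_H/\ell$. This is a vanishing fraction of the plateau, but it is much longer than a transition.

### 5.2 Later plateaus: a Poisson queue

A *symmetry* is an orthogonal map of one unit's weights that preserves $\psi$, such as $\theta\mapsto-\theta$ for tanh. Suppose the exits in Theorem 3(ii) all equal one exit $e_0$, up to symmetry.

Let $N_1<N_2<\cdots$ be the arrival times of a unit-rate Poisson process. The units that narrowly lose the first race form the *queue*

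$$w_j=a_je_0,\qquad a_j=\Big(\nu^2qP_0(e_0)\,\tau_*\log\frac{N_j}{N_1}\Big)^{-1/\nu},\qquad j\ge2. \tag{6}$$

The limit process repeats two steps for $k=1,2,\dots$

1. **Transition.** Follow the escape orbit $\Gamma_k$ of $(X_{k-1},e_{k-1})$ to a resting point $X_k$. Multiply every $w_j$ by its transfer matrix $M_k$.
2. **Plateau.** Set $\Delta_k=\min_j\tau_k(w_j)$. Remove the minimizing unit from the queue, and let $e_k$ be the exit through which it leaves. Apply $\varphi_k^{\Delta_k}$ to the other units.

The process stops when a step is undefined. This happens if $\Gamma_k$ does not end at a resting point, if $\Delta_k=\infty$, if two units tie, or if the winner does not leave through an exit. None of these conditions involves $H$.

**Theorem 4** (Saddle-to-saddle limit). *The networks of all widths and $(N_j)$ can be coupled so that, for each $K$, the following holds almost surely on the event that the process completes $K$ transitions. After applying symmetries to individual units, there are units $i_1,\dots,i_K$ and times $t_1<\dots<t_K$, depending on $H$, such that:*

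*(i) $t_1/T_H\to\tau_*$, and $\ell\,(t_{k+1}-t_k)/T_H\to\Delta_k$ for $k<K$.*

*(ii) With $i_1,\dots,i_k$ active, the state at time $t_k+t$ converges to $\Gamma_k(t)$, uniformly for bounded $t$.*

*(iii) For any $b_H\to\infty$, this state converges to $X_k$ uniformly on $[t_k+b_H,\,t_{k+1}-b_H]$. For $k=K$, the right endpoint is $t_K+sT_H/\ell$, for any $s<\Delta_K$.*

*(iv) On each of these intervals, the units that are not active are uniformly $o(1)$.*

We prove this in Appendix E. Ties can be excluded by a geometric criterion. At the start of plateau $k$, the queue has the form $w_j=W_k(a_j)$. The curve $W_k$ is defined on the open set $I_k$ of amplitudes $a>0$ that survive the earlier plateaus.

**Proposition 5** (No ties). *Almost surely, plateau $k$ has no tie if, for each $i\le k$, the set $W_i(I_i)$ lies in a closed cone whose nonzero points all leave through exits of $X_i$.*

## 6 Implications

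**GELU and SiLU networks.** Consider $f(x)=\sum_iv_i\sigma(u_i^\top x)$ with squared loss on $n$ samples whose inputs span $\mathbb R^d$. Assume $\sigma(0)=0$ and $\sigma'(0)\sigma''(0)\ne0$. Let $\hat\beta$ be the least-squares vector, let $r_\mu$ be its residuals, and put $\Sigma=\frac{\sigma''(0)}{2n}\sum_\mu r_\mu x_\mu x_\mu^\top$.

**Theorem 6** (Almost every data set). *Suppose $\Sigma\neq0$ and $\hat\beta,\Sigma\hat\beta,\dots,\Sigma^{d-1}\hat\beta$ are linearly independent, as holds for almost every data set with $n\ge2d$. Then Theorem 3(ii) applies for every $\alpha>0$. Exactly one neuron ends the linear plateau, at time $(\tau_*+o(1))\sqrt{H/(2\log H)}$. It emerges along an eigenvector for the largest or smallest eigenvalue of $\Sigma$.*

**Tanh networks.** Train $f(x)=\sum_iv_i\tanh(u_i^\top x)$ on the population squared loss, with $x\sim\mathcal N(0,I_d)$ and

$$y(x)=\sum_{j=1}^Kv_j^*\tanh(u_j^*x_j),\qquad v_j^*,u_j^*>0,\quad K\le d.$$

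Every teacher with orthogonal neurons has this form after a rotation. Define the positive numbers $\beta_j^*=\mathbb E[yx_j]$ and $c_j=-\frac13\mathbb E[y(x_j^3-3x_j)]$. For almost every such teacher, the neurons can be numbered so that

$$c_1>\max_{j>1}c_j,\qquad c_2\beta_2^*>\dots>c_K\beta_K^*. \tag{7}$$

**Theorem 7** (Full trajectory). *For every teacher satisfying (7), there is $\alpha_0$ such that, for each $\alpha\ge\alpha_0$, Theorem 4 applies and the process almost surely completes $K$ transitions. The active units at $X_k$ are exactly the first $k$ teacher neurons, and*

$$\zeta(X_k)(x)=\sum_{j\le k}v_j^*\tanh(u_j^*x_j)+\sum_{j>k}\beta_j^*x_j .$$

*In particular, with probability tending to one, the network reaches loss $o(1)$ at a time $(\tau_*+o(1))H/(2\log H)$, with exactly $K$ neurons bounded away from zero.*

The proofs are in Appendices F and G. Multiplying the inputs by $s$ and dividing the labels by $s$ is equivalent to replacing $\alpha$ by $s\alpha$. Theorem 7 therefore gives cascades of every length at every fixed gain, including $\sqrt2$.

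**Effect of width.** Width lengthens the plateaus, while the transitions keep their shape. For tanh, the first plateau has order $H/\log H$ and later ones have order $H/\log^2H$. The first duration is deterministic to leading order, but the later ones remain random at infinite width. For example, $\Delta_1$ is a constant multiple of $\log(N_2/N_1)$, so it is exponentially distributed whenever it is finite.

**Effect of earlier transitions.** A greedy rule that maximized the utility $P_k$ would learn the teacher neurons in decreasing order of $c_j$. After the first neuron, gradient flow follows $c_j\beta_j^*$ instead. The extra factor is written into the queue by the transfer matrices of the earlier transitions.

**Effect of depth.** Zhang et al. (2026) ask which layers of a deep network recruit units. The queue (6) lies in one layer, and both steps of the process keep it there. Whenever Theorem 4 applies, the layer that wins the first race supplies every unit of the cascade.

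## 7 Discussion

**Condition for saddle-to-saddle dynamics.** The networks in Theorem 7 do not start near an effectively narrow network, and their small units retain a positive definite second moment $S$. Closeness to a narrow network is therefore not necessary for stage-like learning. The quantity that increases in steps is the number of nonlinear units, with the linear map supplied by the bulk.

**What remains open.** Theorem 4 ends when the limit process stops. We do not prove that transitions end at resting points for general data, and we do not treat units that diverge or return to zero. We have not verified the hypotheses for deep or attention networks. The threshold $\alpha_0$ is not explicit. The limit laws neglect inverse powers of $\log H$, so they need not be accurate at practical widths. Our results do not address vanishing initialization at fixed width, bounded initial distributions, or $H\times H$ hidden matrices.

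## References

- Azulay, S., Moroshko, E., Nacson, M. S., Woodworth, B., Srebro, N., Globerson, A., & Soudry, D. (2021). On the implicit bias of initialization shape: Beyond infinitesimal mirror descent. *ICML*.
- Bakhtin, Y. (2011). Noisy heteroclinic networks. *Probability Theory and Related Fields*.
- Berthier, R. (2023). Incremental learning in diagonal linear networks. *JMLR*.
- Berthier, R., Montanari, A., & Zhou, K. (2023). Learning time-scales in two-layers neural networks. arXiv:2303.00055.
- Glasgow, M., Wu, D., & Bruna, J. (2025). Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv:2504.13110.
- Glorot, X., & Bengio, Y. (2010). Understanding the difficulty of training deep feedforward neural networks. *AISTATS*.
- Hu, W., Xiao, L., Adlam, B., & Pennington, J. (2020). The surprising simplicity of the early-time learning dynamics of neural networks. *NeurIPS*.
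- Kalimeris, D., et al. (2019). SGD on neural networks learns functions of increasing complexity. *NeurIPS*.
- Kumar, A., & Haupt, J. (2024). Early directional convergence in deep homogeneous neural networks for small initializations. arXiv preprint.
- Kunin, D., et al. (2025). Alternating gradient flows: A theory of feature learning in two-layer neural networks. arXiv:2506.06489.
- Li, Z., Luo, Y., & Lyu, K. (2021). Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. *ICLR*.
- Pesme, S., & Flammarion, N. (2023). Saddle-to-saddle dynamics in diagonal linear networks. *NeurIPS*.
- Rawal, D., & DeWeese, M. R. (2026). A theory of saddle escape in deep nonlinear networks. arXiv:2605.01288.
- Ren, Y., Nichani, E., Wu, D., & Lee, J. D. (2025). Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983.
- Saad, D., & Solla, S. A. (1995). On-line learning in soft committee machines. *Physical Review E*.
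- Shub, M. (1987). *Global Stability of Dynamical Systems*. Springer.
- Town, J., Boursier, E., Lewis, B., Englert, M., & Lazić, R. (2026). Mildly overparameterized ReLU networks on orthogonal data: Incremental learning and implicit bias. arXiv:2605.27097.
- Yarotsky, D., Golikov, E., & Gusev, Y. (2026). Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484.
- Zhang, Y., Saxe, A., & Latham, P. E. (2026). Saddle-to-saddle dynamics explains a simplicity bias across neural network architectures. *ICLR*. arXiv:2512.20607.
- Zhou, M., Xu, W., Du, S. S., & Fazel, M. (2026). Learning orthogonal multi-index models beyond small initialization: Incremental learning, competitive dynamics and symmetry. arXiv:2609.10879.
- Ziyin, L., Xu, Y., Poggio, T., & Chuang, I. (2026). Neural quadratic forms: A unified minimal model for sudden learning and scaling laws. arXiv:2608.13335.

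# Appendix

## A Additional Related Work

**Escape from saddles.** The homogeneous flow that governs small weights is studied by Kumar & Haupt (2024). Races between blow-up times appear in Kunin et al. (2025), Zhang et al. (2026), and Yarotsky et al. (2026). Describing a transition by a distinguished escape orbit follows Li et al. (2021). Bakhtin (2011) established memory effects in noisy chains of saddles. In our setting, the homogeneous flow becomes relevant only because the bulk cancels the quadratic utility. The bulk also selects the queue and transports it between saddles.

**Incremental learning in other settings.** Plateaus in teacher-student networks go back to Saad & Solla (1995). Ren et al. (2025) prove neuron-by-neuron recovery in high dimension, for even activations of information exponent above two in a 2-homogeneous parameterization. Zhou et al. (2026) prove incremental learning of orthogonal multi-index targets beyond small initialization. Berthier et al. (2023) study successive polynomial components when the layers have different learning rates. Glasgow et al. (2025) observe that rare neurons can separate finite-width from infinite-width dynamics. We keep the dimension fixed and train the usual parameterization with one learning rate.

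## B Local Estimates

Write $\hat w=w/|w|$ and $\eta=\sum_{\rm small}|\theta_i|^q$. Let $A(t)=A_{\zeta(t)}$, and let $\Psi$ be its propagator, so $\dot\Psi=A\Psi$. While the state stays in a compact set and $\eta$ is small, (2) and (4) give

$$\zeta=\zeta(X)+O(\eta),\qquad \dot X=V_k(X)+O(\eta),\qquad |A|\le C(|V_k(X)|+\eta). \tag{8}$$

The last bound holds because $A\mapsto AS+SA$ is invertible for $S\succ0$.

**Lemma 8** (Relaxation). *Let $X^*$ be a resting point. Suppose $\dot X=V_k(X)+f$, with $|X(0)-X^*|+\int_0^t|f|$ sufficiently small. Then*

$$|X(t)-X^*|+\int_0^t|V_k(X)|\le C\Big(|X(0)-X^*|+\int_0^t|f|\Big),$$

*and $|V_k(X(t))|\le Ce^{-ct}+C\sup|f|$. For two such solutions, with differences denoted by $\delta$,*

$$|\delta X(t)|+\int_0^t|\delta A_{\zeta(X)}|\le C\Big(|\delta X(0)|+\int_0^t|\delta f|\Big).$$

*Proof.* The linearization of $V_k$ at $X^*$ is self-adjoint in the Riemannian metric. It vanishes along the manifold of minimizers and is negative definite on the normal space. Choose adapted coordinates $(\chi,z)$ in which the manifold is $\{z=0\}$. Then

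$$\dot z=B(\chi,z)z+O(|f|),\qquad \dot\chi=O(|z|+|f|),$$

where the symmetric part of $B$ is uniformly negative definite. Hence $\frac{d}{dt}|z|\le-c|z|+C|f|$. This gives the first two bounds, which keep $X$ in the chart.

For differences, put $E=(|z|+|f|)|\delta X|+|\delta f|$. Both $V_k$ and $A_{\zeta(X)}$ vanish at $z=0$, so

$$\tfrac{d}{dt}|\delta z|\le-c|\delta z|+CE,\qquad |\delta\dot\chi|+|\delta A_{\zeta(X)}|\le C(|\delta z|+E).$$

Integrate these inequalities. Since $\int(|z|+|f|)$ is small, the term containing $\sup|\delta X|$ can be absorbed on the left. ∎

**Lemma 9** (Homogeneous flow). *Let $P$ be a homogeneous polynomial of degree $q$, and let $\tau$ be the blow-up time of $\nabla P$. Let $e$ be an exit and $p=qP(e)$.*

*(a) The map $\tau$ is continuous into $(0,\infty]$, and $\tau(aw)=a^{-\nu}\tau(w)$ for $a>0$. This part needs no exit.*

*(b) If $\kappa$ is small, $|\hat w(0)-e|\le\kappa$, and $|\dot w-\nabla P(w)|\le\kappa|w|^{\nu+1}$, then*

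$$|\hat w-e|\le C\kappa,\qquad \tfrac{d}{dt}|w|=(p+O(\kappa))|w|^{\nu+1}.$$

*In particular, $\int_0^t|w|^{\nu+j}\le C|w(t)|^j$ for $j\geq1$, and $\int_0^t|w|^\nu\le C\log(|w(t)|/|w(0)|)$.*

*(c) The points that leave through $e$ form an open cone, on which $\tau$ is analytic.*

*Proof.* In the time $d\sigma=|w|^\nu dt$, the direction follows the spherical gradient of $P$, and $d\log|w|/d\sigma=qP(\hat w)$. Thus $P(\hat w)$ is nondecreasing. Once it is positive, the remaining time is at most $|w|^{-\nu}/(\nu qP(\hat w))$. This bound is continuous and tends to zero along any orbit that blows up, so $\tau$ is upper semicontinuous. Lower semicontinuity follows from continuous dependence, and the scaling from homogeneity.

In (b), the spherical equation is perturbed by $O(\kappa)$, and $e$ is a linearly stable equilibrium. This gives both estimates. Stability also gives openness in (c). For unit vectors,

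$$\tau(\hat w)=\int_0^\infty\exp\Big(-\nu q\int_0^\sigma P(\hat w(\sigma'))\,d\sigma'\Big)d\sigma.$$

A small complex neighborhood of $e$ in the complexified sphere is forward invariant, and $\operatorname{Re}P\ge P(e)/2$ there. So the integral is holomorphic near $e$. Finite-time flow maps extend analyticity to the whole cone. ∎

## C Resting Points and Escape Orbits

### C.1 Proof of Proposition 1

Let $J=\operatorname{diag}(I,-I)$ in the coordinates $(v,u)$. The quadratic part of $\psi$ is bilinear, so $AJ=-JA$ and $\Psi^\top J\Psi=J$. Since $S=\alpha^2\Psi\Psi^\top$, we get $JSJ=\alpha^4S^{-1}$. Therefore

$$\dot{\mathcal L}_0=-\operatorname{tr}(A^2S)=-\tfrac12\operatorname{tr}\big(A^2(S+\alpha^4S^{-1})\big)\le-\alpha^2\operatorname{tr}A^2.$$

The function $\mathcal L_0$ is a convex quadratic on the space of all symmetric matrices, so $\operatorname{tr}A^2$ is comparable to $\mathcal L_0-\min\mathcal L_0$. Thus $A$ decays exponentially, and $\Psi$ converges to an invertible matrix. The limit of $S$ is a positive definite minimizer of a convex quadratic, and hence a resting point. ∎

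For a scalar-output fully-connected network, $A=\begin{pmatrix}0&\lambda^\top\\\lambda&0\end{pmatrix}$ for a vector $\lambda$. The matrix $S/\alpha^2$ is then a positive definite Lorentz matrix at every stage, so

$$S=\begin{pmatrix}\gamma&\beta^\top\\ \beta&\alpha^2I+\frac{\beta\beta^\top}{\gamma+\alpha^2}\end{pmatrix},\qquad \gamma=\sqrt{\alpha^4+|\beta|^2}. \tag{9}$$

Related closed forms for linear networks appear in Azulay et al. (2021).

### C.2 Proof of Theorem 2

We use two standard facts about an equilibrium of a smooth vector field (Shub, 1987).

- If no eigenvalue has positive real part, there is a locally invariant center manifold of any prescribed finite smoothness. It contains all solutions that stay near the equilibrium for all negative times.
- The solutions that converge exponentially as $t\to-\infty$ form a manifold tangent to the unstable subspace.

Write $\theta=\theta_{k+1}$, and absorb $\theta\theta^\top$ into $S$. In the coordinates of Lemma 8,

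$$\dot z=Bz+O(|\theta|^q),\qquad \dot\chi=O(|z|+|\theta|^q),\qquad \dot\theta=\nabla P_\chi(\theta)+O(|z||\theta|+|\theta|^q).$$

Let $z=h(\chi,\theta)$ be a center manifold. It contains the nearby equilibria, so $h(\chi,0)=0$. Suppose $h=O(|\theta|^j)$ with $1\le j<q$. On the manifold, $\dot\chi=O(|\theta|^j)$ and $\dot\theta=O(|\theta|^2)$, so the chain rule gives $\dot z=O(|\theta|^{j+1})$. Since $B$ is invertible, $h=O(|\theta|^{j+1})$. By induction, $h=O(|\theta|^q)$.

Put $\theta=r\omega$ with $|\omega|=1$, and change time by $d\sigma=r^\nu dt$. On the center manifold,

$$r'=r\,(qP_\chi(\omega)+O(r)),\qquad \chi'=O(r^2),\qquad \omega'=\nabla_{\rm sph}P_\chi(\omega)+O(r).$$

This system extends smoothly across $r=0$. At the equilibrium $(0,\chi^*,e)$ that corresponds to $X$, its only eigenvalue with positive real part is $qP_X(e)$.

Any solution with $r>0$ that converges to this equilibrium backward in time has $r$ exponentially small. The other two equations then give $\chi-\chi^*=O(r^2)$ and $\omega-e=O(r)$. So the solution lies on the one-dimensional unstable manifold. That manifold is transverse to $\{r=0\}$ and has exactly one branch with $r>0$. On this branch $t\to-\infty$ as $\sigma\to-\infty$, which proves existence and uniqueness.

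Writing $S=\Phi\Phi^\top$ turns (5) into a Euclidean gradient flow of a nonnegative function, so the orbit exists for all positive times. Near $-\infty$ we have $A=O(r^q)$, which is integrable. Near $+\infty$, integrability follows from Lemma 8. ∎

## D The First Plateau

Put $\rho=\sqrt{\ell/H}$ and $\varepsilon=\ell^{1/\nu}\rho$. Then $\rho^{-\nu}=T_H$ and $\varepsilon^{-\nu}=T_H/\ell$.

A sequence of configurations indexed by $H$ is *waiting at $X$ with queue $(w_j)$* if its state tends to $X$, $w_j\to0$ as $j\to\infty$, and the small units satisfy

$$\sup_j|\theta_j/\varepsilon-w_j|\to0,\qquad \sum_j|\theta_j|^q=o(\varepsilon^\nu). \tag{10}$$

We pad finite lists with zeros. The sequence is *departing through $e$* if the same holds after exempting one small unit $\theta$ from (10), where $\varepsilon\ll|\theta|\ll1$ and $\hat\theta\to e$.

We show that the network is departing at a time $(\tau_*+o(1))T_H$. All estimates below hold with probability tending to one, and $\tilde O$ hides powers of $\log H$.

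Call a unit *extreme* if $|g_i|^2>\ell/2$, and *ordinary* otherwise. There are $\tilde O(H^{1/2})$ extreme units. The normalized seeds $\bar g_i=g_i/\sqrt\ell$ satisfy $\max_i|\bar g_i|\le1+o(1)$. Fix $s_1\in(\tau_*,2^{\nu/2}\tau_*)$, and let $t_0=\ell^2$.

**Step 1: the network of ordinary units.** Delete the extreme units. Fix a large constant $C_1$, and consider times $t\le t_0+s_1T_H$ up to which $|\theta_i(t)|\le C_1|\theta_i(0)|$ for all $i$. Then

$$\eta=O(H^{-\nu/2}),\qquad \int\eta\,dt=O(\ell^{-\nu/2})=o(1).$$

We have $S(0)\to\alpha^2I$. By continuous dependence on a long fixed interval, followed by Lemma 8, $X=X_0+o(1)$ and $\Psi=M_0+o(1)$ after any diverging time. Also $\int|A|=O(1)$.

For $t\le t_0$, the nonlinear terms change each unit by a relative amount $O(t_0\rho^\nu)=\tilde O(H^{-1/2})$. For $t\ge t_0$, Lemma 8 and (8) give $|A|=O(H^{-\nu/2})$, and hence $\|\dot\zeta\|=O(|A|+\eta)=O(H^{-\nu/2})$.

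Set $s=(t-t_0)/T_H$ and $w_i=M_0\Psi^{-1}\theta_i/\rho$. Then

$$\frac{dw_i}{ds}=Y_s(w_i)+O(\rho|w_i|^q),\qquad w_i(0)=\big(\alpha M_0+\tilde O(H^{-1/2})\big)\bar g_i, \tag{11}$$

where $Y_s(w)=M_0\Psi^{-1}\nabla P_{\zeta(t)}(\Psi M_0^{-1}w)$. This is a homogeneous polynomial field. Since $T_H(|A|+\|\dot\zeta\|)\to0$, its coefficients converge to those of $\nabla P_0$ in $C^1$ as functions of $s$.

The flow $\varphi_0^s$ is bounded on $\{\alpha M_0\bar g:|\bar g|^2\le1/2\}$ for $s\le s_1$. So for large $H$ the $w_i$ are bounded independently of $C_1$. Grönwall's inequality then gives $|w_i(s)|\le C|w_i(0)|$, with $C$ independent of $C_1$. For large $C_1$, the assumed bound therefore holds on the whole interval.

The same argument applies to the full network when $s_1<\tau_*$. This proves Theorem 3(i).

**Step 2: decoupling the extreme units.** Let $R=\ell^{2/\nu}$. Run the full network while its extreme units satisfy $|w_i|\le2R$. Their contribution to $S$ is $\tilde O(H^{-1/2})$, and their contribution to $\eta$ is $\eta_{\rm ext}=\tilde O(H^{-(\nu+1)/2})$. Step 1 thus applies to the ordinary units of the full network as well.

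Let $\delta$ denote differences between the two networks, and put $D=\max_{i\text{ ordinary}}|\delta\theta_i|/|\theta_i(0)|$. Let $f=\dot X-V_0(X)$. By the mean value theorem and (2), the differences of $f$, of $\zeta-\zeta(X)$, and of $A-A_{\zeta(X)}$ are all bounded by

$$C\big(H^{-\nu/2}(D+|\delta X|)+\eta_{\rm ext}\big).$$

Equation (4) gives

$$\dot D\le C|\delta A|+C(|A|+\rho^\nu)D+C\rho^\nu\|\delta\zeta\|.$$

On a fixed initial interval, Grönwall's inequality bounds all differences by $\tilde O(H^{-1/2})$. Afterwards, Lemma 8 gives

$$|\delta X(t)|+\int_0^t|\delta A|\le\tilde O(H^{-1/2})+C\int_0^t\rho^\nu(D+|\delta X|).$$

Since $\int(|A|+\rho^\nu)=O(1)$, a second application of Grönwall's inequality shows that $D$, $\|\delta\zeta\|$, $\int|\delta A|$ and $|\delta\Psi|$ are $\tilde O(H^{-1/2})$.

Thus the extreme units satisfy (11), up to an error $\tilde O(H^{-1/2})$, with the field $Y$ of the ordinary network. Condition on the set of extreme indices and on the ordinary seeds. Then $Y$ is fixed, and the extreme seeds are independent.

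**Step 3: exit times.** Let $\tau^H(\bar g)$ be the first time at which the solution of $dw/ds=Y_s(w)$ from $\alpha M_0\bar g$ has norm $R$.

Assume the hypothesis of Theorem 3(ii). The fastest seeds form a compact set covered by disjoint open cones, so they use finitely many exits. Choose a small closed spherical neighborhood $\Omega$ of the fastest seeds, and then a small $\kappa>0$. Put

$$\mathcal O=\{r\omega:\omega\in\Omega,\ |r-1|\le\kappa\}.$$

By Lemma 9, we can arrange that points of $\alpha M_0\mathcal O$ leave through these exits before time $s_1$. On the rest of the ball $|\bar g|\le1+\kappa$, the blow-up time exceeds $\tau_*$ by a fixed margin. Solutions from there stay bounded until a fixed time beyond $\tau_*$.

We claim that

$$\tau^H\to\tau_0(\alpha M_0\,\cdot)\quad\text{in }C^1(\mathcal O). \tag{12}$$

For each fixed large radius, the hitting time and direction converge in $C^1$, because the limiting flow crosses that sphere transversally. Beyond it, Lemma 9(b) keeps the direction $\omega=\hat w$ near an exit. With $\sigma=\log|w|$ as the independent variable,

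$$\frac{ds}{d\sigma}=\frac{e^{-\nu\sigma}}{\omega^\top Y_s(\omega)},\qquad \frac{d\omega}{d\sigma}=\frac{Y_s(\omega)}{\omega^\top Y_s(\omega)}-\omega .$$

The second equation is contracting near the exit, and $\partial_sY_s$ is bounded. The derivatives with respect to $\bar g$ therefore satisfy

$$|\partial\omega|'\le-c|\partial\omega|+C|\partial s|,\qquad |\partial s|'\le Ce^{-\nu\sigma}(|\partial\omega|+|\partial s|),$$

and stay bounded. So the time spent between a fixed radius $R_1$ and $R$ is $O(R_1^{-\nu})$ in $C^1$, uniformly in $H$. The same holds for the limiting flow. Letting $R_1\to\infty$ proves (12).

**Step 4: the Poisson limit.** For a fresh Gaussian seed, let $\Lambda(s)$ be $H\Pr(\bar g\in\mathcal O,\ \tau^H(\bar g)\le s)$, summed over layers. By (12), $\tau^H$ strictly decreases along rays, so $\Lambda$ is continuous. In dimension $m$, the radial tail satisfies

$$\Pr(|\bar g|>r)\sim C_m(r\sqrt\ell)^{m-2}e^{-\ell r^2/2}. \tag{13}$$

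Since $He^{-\ell r^2/2}=H^{1-r^2}$, we have $\Lambda(s)\to0$ for $s<\tau_*$ and $\Lambda(s)\to\infty$ for $s>\tau_*$. Choose $s_H\to\tau_*$ with $\Lambda(s_H)=1$.

On each ray, the event $\tau^H\le s$ means that the radius exceeds a threshold. For $s=s_H+O(1/\ell)$, every threshold is at least $1-o(1)$. If $\kappa_H\to0$ slowly, rays with threshold above $1+\kappa_H$ contribute $o(1)$ to $\Lambda$, as does the truncation at radius $1+\kappa$. On the remaining rays, (12) and homogeneity give $\partial_r\tau^H=-\nu\tau_*+o(1)$ near the threshold.

Increasing $s$ by $x\nu\tau_*/\ell$ thus lowers these thresholds by $(x+o(1))/\ell$, uniformly. By (13),

$$\Lambda(s_H+x\nu\tau_*/\ell)\to e^x .$$

The extreme seeds are conditionally independent, and their number in each layer is $1+o(1)$ times its mean. The Poisson limit for rare events now shows that the ordered exit times satisfy, jointly in $j$,

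$$\frac{\ell}{\nu\tau_*}\big(\tau^H_{(j)}-s_H\big)\Rightarrow\log N_j. \tag{14}$$

**Step 5: the queue.** Along these solutions, the integral of the Lipschitz constant of $Y$ is $O(\int|w|^\nu)=O(\log R)$. The errors of Step 2 are therefore amplified only by powers of $\ell$. The true extreme units stay within $\tilde O(H^{-1/2})$ of these solutions until $s=\tau^H_{(1)}$, and none reaches $2R$.

At that time the first unit has size $(1+o(1))R\rho$, which lies between the scales $\varepsilon$ and $1$. For fixed $j$, the $j$-th solution reaches $R$ within a further time $o(1)$, so its norm already diverges. By Lemma 9(b), its direction tends to its exit $e$, and

$$|w_j|^{-\nu}=\ell^{-2}+(\nu qP_0(e)+o(1))\big(\tau^H_{(j)}-\tau^H_{(1)}\big). \tag{15}$$

Every seed in $\mathcal O$ also satisfies $|w_j|^{-\nu}\ge c\min(1,\tau^H_{(j)}-\tau^H_{(1)})$, and all other $w_j$ are bounded. This controls the tail of the list uniformly.

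Finally, $\theta_j=(I+o(1))\rho w_j$ and $\eta=O(H^{-\nu/2})=o(\varepsilon^\nu)$. So all units except the first are $O(\varepsilon)$ in probability.

Under the hypothesis of Theorem 4, apply symmetries to the extreme units so that their exits all equal $e_0$. This preserves the flow and changes $S$ by $o(1)$. By (14) and (15), $(\theta_j/\varepsilon)_{j\ge2}$ converges in distribution, in the supremum norm, to the queue (6). By Skorokhod's representation theorem, we can couple the initializations so that this convergence, and that of all the error terms, is almost sure. The network is then departing from $X_0$ through $e_0$ with queue (6).

## E The Cascade

The next two lemmas are deterministic. In both, we reset time to zero and take $\Psi(0)=I$.

**Lemma 10** (Transition). *Suppose the network is departing from a resting point $X^*$ through $e$. After a time shift of size $o(\varepsilon^{-\nu})$, its state converges locally uniformly to the escape orbit $\Gamma$. If $\Gamma$ ends at a resting point $X'$ with transfer matrix $M$, then at some time $o(\varepsilon^{-\nu})$ the network is waiting at $X'$ with queue $(Mw_j)$.*

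*Proof.* Let $\tilde\theta=\Psi^{-1}\theta$ for the departing unit, and fix a small $\delta>0$. Stop when $|\tilde\theta|=\delta$, when $|X-X^*|+|\Psi-I|=\delta$, or when another small unit doubles in norm.

Until then, Lemma 9(b) applies to $\tilde\theta$ with $\kappa=C\delta$. The elapsed time is $O(|\theta(0)|^{-\nu})=o(\varepsilon^{-\nu})$, and $\int|\theta|^q\le C|\tilde\theta|^2$. The other small units contribute $o(1)$ to $\int\eta$. They also satisfy $\frac{d}{dt}\Psi^{-1}\theta_j=O(\varepsilon^\nu|\theta_j|)$. Together with Lemma 8, this gives

$$\theta_j(t)=(\Psi(t)+o(1))\theta_j(0),\qquad |X-X^*|+\int_0^t|A|\le C|\tilde\theta(t)|^2+o(1), \tag{16}$$

uniformly in $j$. Hence the first stop occurs at $|\tilde\theta|=\delta$. Shift time to that moment.

Now count $\theta$ as active. By (8), the state solves $\dot X=V_{k+1}(X)+o(1)$, so every subsequence has a further subsequence that converges locally uniformly to an orbit of $V_{k+1}$. The argument above applies with any $\delta'<\delta$. It shows that, at a time of order $\delta'^{-\nu}-\delta^{-\nu}$ earlier, the state is within $C\delta'$ of $(X^*,0)$ and the direction is within $C\delta'$ of $e$. By Theorem 2, the limit is $\Gamma$. By (16), $\Psi$ converges to the propagator of $\Gamma$ from $-\infty$. The condition $|\tilde\theta|=\delta$ fixes the time translation, so the whole sequence converges.

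For the last claim, follow $\Gamma$ for a time that diverges slowly enough. Then the state tends to $X'$, $\Psi\to M$, and the first estimate in (16) persists. This gives (10). ∎

The first claim of Lemma 10 uses only $\max_j|\theta_j|=O(\varepsilon)$ and the second condition in (10). With Step 5, it proves Theorem 3(ii).

**Lemma 11** (Plateau). *Suppose the network is waiting at $X_k$ with queue $(w_j)$, and let $s<\Delta_k$. Uniformly on $[0,s\varepsilon^{-\nu}]$, the state tends to $X_k$ and*

$$\sup_j\big|\theta_j(t)/\varepsilon-\varphi_k^{\varepsilon^\nu t}(w_j)\big|\to0.$$

*Suppose also that $\Delta_k<\infty$ is attained by exactly one unit, which leaves through an exit $e_k$. Then the network is departing through $e_k$ at a time $(\Delta_k+o(1))\varepsilon^{-\nu}$, and the other units have queue $(\varphi_k^{\Delta_k}w_j)$.*

*Proof.* Since $w_j\to0$, the limiting trajectories are bounded up to time $s$ by a common constant $B$. Stop when a small unit reaches $(B+1)\varepsilon$, or when $|X-X_k|+\int|A|$ reaches a small constant.

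Until then, each small unit grows by at most a bounded factor. By (10), $\int\eta=o(1)$. Lemma 8 gives $|X-X_k|+\int|A|=o(1)$. So in the time $\varepsilon^\nu t$, each $\Psi^{-1}\theta_j/\varepsilon$ solves $w'=\nabla P_k(w)+o(1)$, uniformly in $j$. Grönwall's inequality proves the first claim and shows that neither stop occurs.

If the minimizer is unique, the other blow-up times exceed $\Delta_k$ by a fixed margin, again because $w_j\to0$. Let $s\uparrow\Delta_k$ slowly enough with $H$ to obtain the second claim. ∎

**Proof of Theorem 4.** Start from the departing configuration of Appendix D, and apply Lemmas 10 and 11 alternately. This gives (i), (ii) and (iv). Lemma 11 gives (iii) between a waiting time and the next departure. Convergence to $\Gamma_k$ extends it back to $t_k+b_H$. Estimate (16) extends it forward to $t_{k+1}-b_H$, when the departing unit is still $o(1)$. ∎

**Proof of Proposition 5.** By Lemma 9(c), $\tau_k\circ W_k$ is analytic on $I_k$. We show that it is nonconstant on each component $(a^-,a^+)$.

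As $a\uparrow a^+$, we have $|W_i(a)|\to\infty$ for some $i\le k$. If $a^+=\infty$, take $i=1$. Otherwise, $a^+$ blows up exactly at the end of some plateau $i-1$, by continuity of $\tau_{i-1}$. On the closed cone, $\tau_i(w)\le C|w|^{-\nu}$, so $\tau_i(W_i(a))\to0$. Since $a$ survives all plateaus before $k$, we must have $i=k$. Thus $\tau_k\circ W_k$ is nonconstant on the component, and its level sets are countable.

There are countably many choices for the indices recruited earlier and for a tying pair. Fix one. The function $\tau_k\circ W_k$ is determined by the amplitudes of the recruited units. Any finitely many amplitudes in (6) have a joint density. Given the recruited amplitudes and one amplitude of the pair, the other therefore lies in the required countable set with probability zero. ∎

## F Dynamics of GELU Networks

Here we prove Theorem 6. Its hypothesis says that certain rational functions of the data do not vanish. They are not identically zero: take inputs $\pm\mathbf b_j$ along the coordinate axes, residual $j$ at both, and $\hat\beta=(1,\dots,1)$, with any further samples zero. So the hypothesis holds almost everywhere.

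The hypothesis implies that $\Sigma$ has simple eigenvalues $s_1>\dots>s_d$. Work in its eigenbasis. Every coordinate of $\beta=\hat\beta/\sigma'(0)$ is nonzero, and $P_0(v,u)=v\sum_js_ju_j^2$. By (9), a fastest seed gives a minimizer $w=(v,u)$ of $\tau_0(w)\sqrt{E(w)}$, where

$$E(w)=\alpha^4w^\top S^{-1}w=\alpha^2(|u|^2-v^2)+(\gamma+\alpha^2)D(w)^2,\qquad D(w)=v-\frac{\beta^\top u}{\gamma+\alpha^2}.$$

Along the orbit of $w$, we have $P_0>0$ from some time $t'$ on. Then $v$ has a fixed sign. After changing the signs of $v$, $\beta$ and $\Sigma$ if necessary, we may assume $v>0$, so that $s_1>0$ and $v$ increases. With $z=2\int_{t'}^tv$,

$$u_j=u_j(t')e^{s_jz},\qquad v(z)^2=v(t')^2+\tfrac12\sum_ju_j(t')^2(e^{2s_jz}-1),\qquad \tau_0=t'+\int_0^\infty\frac{dz}{2v(z)}. \tag{17}$$

This is the reduction used for quadratic networks by Zhang et al. (2026). If $u_1\ne0$, the direction tends to $(1,\pm\sqrt2\,\mathbf b_1)/\sqrt3$. This is an exit because $s_1$ is simple. It remains to exclude $u_1=0$.

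Suppose $u_1=0$, and perturb it to $\delta$. At time $t'$, the other coordinates change by $O(\delta^2)$, and any other $u_j$ that was zero stays zero. In (17), the new term is nonnegative. The other terms change $v(z)^2$ by a relative amount $O(\delta^2)$, uniformly in $z$, because $v(z)^2$ is comparable to the largest exponential present. So $\tau_0$ increases by at most $O(\delta^2)$. Minimality forces $\partial E/\partial u_1=-2\beta_1D(w)=0$, and hence $D(w)=0$.

Then $\nabla E(w)=2\alpha^2(-v,u)$. Along the flow at $w$, the time $\tau_0$ decreases at unit rate, while $\dot E=2\alpha^2P_0(w)$. Minimality forces $P_0(w)>0$, so we can take $t'=0$. Increasing $v$ now lowers $E$ and, by (17), does not raise $\tau_0$. This contradicts minimality. ∎

## G Dynamics of Tanh Networks

Here we prove Theorem 7. Let $\mathbf b_j$ be the coordinate vectors, and put $\mu(u)=\mathbb E\tanh'(u^\top x)$. By Gaussian integration by parts, $h_u(x)=\tanh(u^\top x)-\mu(u)u^\top x$ is orthogonal to all linear functions. For active weights $\vartheta$, define

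$$m(\vartheta)=\sum_iv_i\mu(u_i)u_i,\qquad G(\vartheta)=\tfrac12\Big\|y-\beta^{*\top}x-\sum_iv_ih_{u_i}\Big\|^2,\qquad \lambda=\beta^*-\beta-m(\vartheta).$$

The reduced loss is $G+\frac12|\lambda|^2$. By (9), the reduced flow is

$$\dot\vartheta=-\nabla G+Dm^\top\lambda,\qquad \dot\beta=(\gamma+\alpha^2)\lambda+\frac{\beta\,\beta^\top\lambda}{\gamma+\alpha^2},\qquad \dot\gamma=2\beta^\top\lambda. \tag{18}$$

We use the following positivity rule. For two odd functions $xf_1(x)$ and $xf_2(x)$ of one Gaussian variable, the inner product of their nonlinear parts is the covariance of $f_1$ and $f_2$ under the Gaussian measure weighted by $x^2$. It is positive if both functions strictly decrease in $|x|$. Taking $\tanh(u_j^*x)/x$ and $-x^2$ shows that $c_j>0$.

### G.1 Resting points

Let $\vartheta_k^*$ consist of the first $k$ teacher neurons, and take $\lambda=0$. The residual is $\sum_{j>k}R_j(x_j)$, with $R_j$ odd and orthogonal to $x_j$. Such a function is orthogonal to every polynomial of degree at most two in $x_j$ whose coefficients depend on the other coordinates. Hence $\nabla G(\vartheta_k^*)=0$, and the Hessian is the Gram matrix of the first derivatives of $\sum_iv_ih_{u_i}$.

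This Gram matrix is positive definite. Indeed, suppose

$$\sum_{i\le k}\big[p_i\tanh(u_i^*x_i)+(w_i^\top x)\operatorname{sech}^2(u_i^*x_i)\big]$$

is linear. It is bounded along generic rays, so it vanishes. Fixing $x_i$ and sending the other coordinates to infinity along rays shows that $w_i$ is parallel to $\mathbf b_i$. The summands then depend on different variables and are odd, so each vanishes. Thus $p_i=0$ and $w_i=0$.

We obtain a resting point $X_k$ with the output stated in the theorem. The same orthogonality gives

$$P_k(v,u)=v\sum_{j>k}c_ju_j^3. \tag{19}$$

For $k<K$, the vector $e_k=(1,\sqrt3\,\mathbf b_{k+1})/2$ is an exit.

### G.2 The transition at infinite gain

Consider $\dot\vartheta=-\nabla G$ with $k+1$ units. By the same orthogonality, the set on which the old units equal $\vartheta_k^*$ and the new unit is $(v,r\mathbf b_{k+1})$ is invariant. On this set, dropping the teacher index,

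$$G=\text{const}+\tfrac12\|vh_r-v^*h_{u^*}\|^2 .$$

Apply Theorem 2, with $Q=0$, both to $G$ and to this restriction. By uniqueness, the escape orbit of $G$ through $e_k$ lies in this set. We show that it converges to $(v^*,u^*)$.

Put $n(r)=\|h_r\|$ and $C(r)=v^*\langle h_r,h_{u^*}\rangle/n(r)$ for $r>0$. The positivity rule gives $n'>0$.

**The only critical point of $C$ is $u^*$.** Let $g=-\frac12\tanh''$, which is positive on $(0,\infty)$. The function $zg'(z)/g(z)=z\coth z-3z\tanh z$ has negative derivative, because $(z\coth z)'\le\tanh z\le(z\tanh z)'$. Consider, for $r\ne u^*$, the two spaces

$$\operatorname{span}\{x,\tanh rx,\tanh u^*x\},\qquad \operatorname{span}\{x,\tanh rx,\partial_r\tanh rx\}.$$

For an element of either space, the second derivative divided by $g(rx)$ has the form $p_1+p_2k(x)$, where $k'\ne0$ on $(0,\infty)$. Every element vanishes at the origin. By Rolle's theorem, a nonzero element therefore has at most two positive zeros, counted with multiplicity.

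If $C'(r)=0$, the component of $h_{u^*}$ orthogonal to $h_r$ is a nonzero element of the first space that is orthogonal to the second. It changes sign at $j\le2$ positive points. A combination of the first $j+1$ generators of the second space changes sign at exactly those points. Both functions are odd, so their inner product is nonzero, a contradiction.

By Cauchy–Schwarz, $C$ is maximal at $u^*$. So $C'$ has the sign of $u^*-r$.

**The orbit is bounded.** Put $N=vn(r)$. Relative to its value at the origin, the loss is $N^2/2-NC(r)$. For $t\ge0$ this is at most a negative constant. So $v$ and $r$ stay positive, and $N$ stays in a compact subset of $(0,\infty)$. The equations $\dot v=(C-N)n$ and $\dot r=(C-N)vn'+NC'$ give

$$\frac{d}{dt}\Big(\int_0^r\frac n{n'}-\frac{v^2}2\Big)=\frac n{n'}\,NC'(r).$$

The integral converges at zero, where $n/n'\sim r/3$.

While $r<u^*$, the bracket increases, so $v^2$ grows by at most $2\int_0^{u^*}n/n'$. While $r\ge u^*$, we have $v\le N/n(u^*)$. Thus $v$ is bounded, and $r$ is bounded away from zero.

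While $r>u^*$, the bracket decreases, so $\int_0^rn/n'$ is bounded. Since $n$ is bounded, $\int^\infty n'/n<\infty$, and hence $\int^\infty n/n'=\infty$. Thus $r$ is bounded.

The orbit stays in a compact subset of $(0,\infty)^2$. It therefore converges to the only critical point there, $(v^*,u^*)$.

### G.3 The transition at large finite gain

Consider the escape orbit of (18) from $X_k$ through $e_k$. From here on, constants do not depend on $\alpha$. Since $\gamma\ge\alpha^2$, while $\vartheta$ is bounded we have

$$\tfrac{d}{dt}|\lambda|\le-2\alpha^2|\lambda|+C|\nabla G|. \tag{20}$$

Let $\theta$ be the new unit, and let $z$ be the deviation of the old units from $\vartheta_k^*$. While both are small,

$$|\nabla G|\le C(|z|+|\theta|^3),\qquad \tfrac{d}{dt}|z|\le-c|z|+C(|\lambda|+|\theta|^4).$$

For large $\alpha$, integration from $-\infty$ bounds $|z|+|\lambda|+\int(|z|+\alpha^2|\lambda|)$ by $C\int|\theta|^3$. As long as these quantities are small, Lemma 9(b) applies to $\Psi^{-1}\theta$ and gives $\int|\theta|^3\le C|\theta|$. They therefore stay small until $|\theta|$ reaches a fixed small $\delta$. Applying Lemma 9(b) once more, we find throughout this *early phase* that

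$$|z|+|\lambda|+\alpha^2\int_{-\infty}^t|\lambda|+|\hat\theta-e_k|\le C|\theta|. \tag{21}$$

Set time zero at the end of the early phase. By (20), $\lambda=O(\alpha^{-2})$ while $\vartheta$ is bounded. So every limit of $\vartheta$ as $\alpha\to\infty$ solves $\dot\vartheta=-\nabla G$. By (21) and Theorem 2, this limit is the orbit of Section G.2.

After a bounded time, $\vartheta$ is therefore close to $\vartheta_{k+1}^*$. There the deviation $z=\vartheta-\vartheta_{k+1}^*$ satisfies $\frac{d}{dt}|z|\le-c|z|+C|\lambda|$ and $|\nabla G|\le C|z|$. With (20), this gives exponential convergence for large $\alpha$. So the orbit ends at $X_{k+1}$, and

$$\int_{\mathbb R}|\dot\vartheta|\le C,\qquad \sup|\lambda|+\int_{\mathbb R}|\lambda|\le C\alpha^{-2}. \tag{22}$$

### G.4 The transfer matrix

By (22), $M_{k+1}=I+O(\alpha^{-2})$. We need a finer estimate for a coordinate $j$ with $k+1<j\le K$. Let $\xi=(\xi_{\rm old},\xi_{\rm new})$ list the $j$-th coordinates of the active first-layer weights.

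The derivative $\partial_\xi G$ vanishes whenever $\xi=0$, by the orthogonality in Section G.1 and because $\mathbb Ex_j=0$. Hence $\dot\xi=-B\xi+f$, where $B$ is the average of $\partial_\xi^2G$ over the segment from $0$ to $\xi$. The component of $f$ for unit $i$ is at most $C|v_i|(|\lambda_j|+|\lambda||\xi_i|)$.

In the early phase, the block of $B$ for the old units is uniformly positive definite. All other entries are $O(|\theta|^3)$. For the diagonal entry of the new unit, this uses (19) and the bounds $|z|\le C|\theta|$ and $|\xi_{\rm new}|\le C|\theta|^2$ from (21). Also $\frac{d}{dt}\log|\theta|\ge c|\theta|^2-|\lambda|$. For small $\delta$, the quantity $E=|\xi_{\rm old}|+|\xi_{\rm new}|/|\theta|$ therefore satisfies

$$\dot E\le-c\big(|\xi_{\rm old}|+|\theta||\xi_{\rm new}|\big)+C|\lambda_j|+C|\lambda|E,\qquad E(-\infty)=0.$$

It follows that

$$\sup|\xi|+\int|\dot\xi|\le C\int|\lambda_j|$$

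in the early phase. The bound extends over the following bounded interval by Grönwall's inequality. It extends to $+\infty$ because $B$ is positive definite near $\vartheta^*_{k+1}$. With (22), we obtain $\int|\dot m_j|\le C\int|\lambda_j|$.

By (18), $\dot\lambda_j=-(\gamma+\alpha^2)\lambda_j+O(\alpha^{-2}|\lambda|)-\dot m_j$. Hence

$$2\alpha^2\int|\lambda_j|\le C\alpha^{-4}+C\int|\lambda_j|,$$

so $\int|\lambda_j|=O(\alpha^{-6})$.

Along the orbit, $\beta_j=\beta_j^*+O(\alpha^{-2})$, and $\beta_j=\beta_j^*$ at both ends. Also $\gamma=\alpha^2+O(\alpha^{-2})$ and $\int|\dot\gamma|=O(\alpha^{-2})$. The transition lowers $|\beta|^2$ by $(\beta_{k+1}^*)^2$, so the net change of $\gamma$ is $-(\beta_{k+1}^*)^2/(2\alpha^2)+O(\alpha^{-6})$. Integrating the equation for $\dot\beta_j$ in (18) gives

$$0=2\alpha^2\int\lambda_j-\frac{\beta_j^*(\beta_{k+1}^*)^2}{8\alpha^4}+O(\alpha^{-6}).$$

A queued unit $w=(v,u)$ obeys $\dot u_j=\lambda_jv$, and its $v$ changes by $O(\alpha^{-2})|w|$. Therefore $M_{k+1}$ acts on coordinate $j$ by

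$$u_j\mapsto u_j+\frac{(\beta_{k+1}^*)^2}{16\alpha^6}\,\beta_j^*\,v+O(\alpha^{-8})|w|. \tag{23}$$

### G.5 The order of recruitment

On the unit sphere, $\tau_0\ge1/(8\max P_0)$, with equality exactly at the global maxima of $P_0$. By (7) and (19), these are $\pm e_0$. In the linear stage, (20) holds with $\nabla G=0$, so $M_0=I+O(\alpha^{-2})$. For large $\alpha$, the fastest seeds are thus close to $\pm e_0$, and their images leave through $\pm e_0$. Since $\theta\mapsto-\theta$ is a symmetry, Theorem 4 applies.

We claim that just before transition $k$, every surviving amplitude gives a vector with

$$|u|\le2^kv,\qquad c_{k+1}u_{k+1}\ge\dots\ge c_Ku_K\ge0. \tag{24}$$

For $k=1$, the queue lies on the ray of $e_0$, so (24) holds. Assume it for some $k<K$. By (7) and (23), for large $\alpha$ the matrix $M_k$ maps these vectors into the closed cone

$$\mathcal C_k=\big\{|u|\le2^{k+1}v,\ \ c_ju_j-c_{j+1}u_{j+1}\ge\kappa v\ \text{ for }k<j\le K\big\}.$$

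Here $\kappa=\kappa(\alpha)>0$, and $c_{K+1}u_{K+1}$ means zero.

Start the flow of (19) at a nonzero point of $\mathcal C_k$. Then $v$ increases, $|u|^2-3v^2$ is conserved, and

$$\frac{d}{ds}\frac1{c_ju_j}=-3v,\qquad k<j\le K.$$

So $u_{k+1}$ blows up while the other $u_j$ stay bounded, and the point leaves through $e_k$. The flow preserves the order of the $c_ju_j$ and the bound $|u|\le2^{k+1}v$. This gives (24) for $k+1$.

Thus $\Delta_k$ is finite for every $k<K$, and the winner leaves through $e_k$. Proposition 5 excludes ties. By Section G.3, each transition ends at the next resting point. The process therefore reaches $X_K$, whose loss is zero. ∎
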